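\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Kin}{K_{\mathrm{in}}}
\newcommand{\Kout}{K_{\mathrm{out}}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\topt}{\theta^{\star,N}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Inner Iterations Overfitting without Inverting a Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An implicit model computes its output with an iterative solver, which need not run for the same number of steps in training and at inference.
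For affine inner problems and quadratic losses, Ramzi, Ablin, Peyr\'e and Moreau bounded how much such a change can lower the training loss.
Their proof solves for the contribution of the trained parameters and carries it from one iteration count to the other.
We give a shorter proof that skips this computation and compares the two residuals directly.
It consists of a geometric sum, a least-squares projection and Pythagoras' theorem, and it uses no inverse, pseudo-inverse or limit.
It yields the same bound for every step size, every iteration count and every minimizer, without the rank and spectral hypotheses of the original statement.
\end{abstract}

\section{Introduction}

Deep Equilibrium Networks (DEQs; \citealp{bai2019}) and implicit meta-learning (iMAML; \citealp{rajeswaran2019}) both specify a vector $z\in\R^{d_z}$ through an equation $f(z,\theta)=0$, the \emph{inner problem}.
The parameters $\theta\in\R^{d_\theta}$ are chosen to make an \emph{outer loss} $\ell(z)$ small.
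If the solver is stopped after $N$ steps and returns $z_N(\theta)$, training amounts to finding
\begin{equation}\tag{P}\label{eq:P}
\boxed{\ \topt\in\argmin_\theta\ \ell(z_N(\theta)).\ }
\end{equation}
Running the trained model for $N+\Delta N$ steps then changes the loss by
\[
D(N,\Delta N)=\ell\bigl(z_{N+\Delta N}(\topt)\bigr)-\ell\bigl(z_N(\topt)\bigr).
\]

The main theorem of \citet{ramzi2023} is a lower bound on $D(N,\Delta N)$, uniform in $\Delta N$, for affine $f$ and quadratic $\ell$.
The bound vanishes for overparametrized models, which therefore gain nothing from further iterations.
They call this Inner Iterations Overfitting (I2O).
Their proof, the only earlier one we know of, first shows that a matrix describing the solver is invertible for large $N$.
It then solves the optimality condition of \eqref{eq:P} with this inverse, a pseudo-inverse and a free kernel term, and substitutes the result into the loss at step $N+\Delta N$.
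None of these three objects appears in the final inequality, which raises a question.

\begin{mdframed}[frametitle={Question}]
Can the bound be proved without solving for the trained parameters?
\end{mdframed}

It can, and this note makes two contributions.
\begin{itemize}
\item A \textbf{short proof of the I2O bound} (Theorem~\ref{thm:main}). It is given in full in Appendix~\ref{app:proof} and needs no auxiliary lemma.
\item The \textbf{removal of the nondegeneracy hypotheses}. The proof uses no condition on ranks, eigenvalues or convergence, and it also applies to solvers with momentum or varying steps (Proposition~\ref{prop:momentum}).
\end{itemize}

\section{Background on Implicit Models and Their Solvers}

\textbf{DEQs and iMAML~}
In a DEQ, $z$ is a fixed point of a layer $g$, so that $f(z,\theta)=z-g(z,\theta)$ \citep{bai2019}.
In iMAML, $z$ collects the task-adapted weights and $f$ is the gradient of a task loss with a quadratic penalty centred at $\theta$ \citep{rajeswaran2019}.
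The map $f$ is affine when the layer is affine or the task loss is quadratic.

\medskip\noindent\textbf{Linear iterations~}
For affine $f$, the solver studied here is Richardson's iteration, whose iterates are classically written as geometric sums \citep{saad2003}.
We also use the fact that iterates whose increments lie in a fixed subspace never leave a translate of it.
This is the standard argument for the implicit bias of gradient descent \citep[Section~2.1]{gunasekar2018}, and \citet{ramzi2023} use it to compute the iterates.
Appendix~\ref{app:related} details what our proof shares with theirs.

\section{Theory of affine inner problems}

The idea is as follows.
The solver can move the outer residual only along a fixed subspace.
The component of the residual orthogonal to that subspace costs the same at every step, so it cancels in $D(N,\Delta N)$.
At best, a change in the number of steps removes the other component.
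Least squares gives this component directly, whichever minimizer training has selected.

\paragraph{Main result and corollary}
We keep the notation of \citet{ramzi2023}.

\begin{assumption}[Fixed-point iteration]\label{ass:fpi}
For some $\eta>0$ and some $z_0\in\R^{d_z}$, both independent of $\theta$,
\[
z_{n+1}(\theta)=z_n(\theta)-\eta f(z_n(\theta),\theta),\qquad n\ge0.
\]
\end{assumption}
The iteration is allowed to diverge.

\begin{assumption}[Affine inner problem]\label{ass:aff}
For some $\Kin,B\in\R^{d_x\times d_z}$, $U\in\R^{d_x\times d_\theta}$ and $c\in\R^{d_x}$,
\[
f(z,\theta)=\Kin^\top(Bz+U\theta+c).
\]
\end{assumption}
We write $H=B\Kin^\top$.
\citet{ramzi2023} also require that $\Kin$ be surjective and that the eigenvalues of $H$ have positive real part.
We need neither condition.

\begin{assumption}[Quadratic outer loss]\label{ass:quad}
For some $\Kout\in\R^{d_\omega\times d_z}$ and $\omega\in\R^{d_\omega}$,
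\[
\ell(z)=\tfrac12\|\Kout z-\omega\|_2^2.
\]
\end{assumption}

Let $\Proj(X)$ denote the orthogonal projector onto $\range(X)$, and set
\begin{equation}\label{eq:E}
E_n=-\eta\sum_{k=0}^{n-1}(I-\eta H)^k,
\qquad
r_n=\Kin^\top E_n(Bz_0+c)+z_0.
\end{equation}
Telescoping gives $E_nH=(I-\eta H)^n-I$.
Under the hypotheses of \citet{ramzi2023}, $H$ is invertible, so $E_N=\bigl((I-\eta H)^N-I\bigr)H^{-1}$, which is their definition.
The following statement therefore contains their main theorem.

\begin{mdframed}[frametitle={Main result}]
\begin{theorem}[I2O bound]\label{thm:main}
Let Assumptions~\ref{ass:fpi}, \ref{ass:aff} and \ref{ass:quad} hold, and let $N\ge0$.
Then \eqref{eq:P} has a solution, and for every solution $\topt$ and every $\Delta N\ge-N$,
\begin{equation}\label{eq:main}
D(N,\Delta N)\ \ge\ -\frac12\Bigl\|\bigl(\Proj(\Kout\Kin^\top)-\Proj(\Kout\Kin^\top E_NU)\bigr)(\Kout r_N-\omega)\Bigr\|_2^2 .
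\end{equation}
\end{theorem}
\end{mdframed}

Appendix~\ref{app:proof} contains the proof.
The range of the first projector contains every direction in which the solver can move the residual.
The range of the second consists of the directions in which $\theta$ can move it at step $N$.
When the two agree, we recover I2O.

\begin{corollary}[Overparametrization]\label{cor:over}
In the setting of Theorem~\ref{thm:main}, if $U$ is surjective and $E_N$ is invertible, then $D(N,\Delta N)\ge0$.
The matrix $E_N$ is invertible for every $N\ge1$ when $I-\eta H$ has spectral radius less than $1$.
\end{corollary}

\begin{proof}
The product $E_NU$ is surjective, so the two projectors in \eqref{eq:main} are equal.
For the second claim, $1$ is not an eigenvalue of $(I-\eta H)^N$, so $E_NH=(I-\eta H)^N-I$ is invertible, and hence so is $E_N$.
\end{proof}

\paragraph{Other solvers}
\citet[Appendix~E]{ramzi2023} also treat convergent gradient-based methods on quadratic inner objectives.
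The next statement includes these methods and is proved in Appendix~\ref{app:momentum}.

\begin{proposition}[Momentum and varying steps]\label{prop:momentum}
Replace the update in Assumption~\ref{ass:fpi} by
\[
z_{n+1}=z_n+\sum_{i<n}a_{n,i}(z_{i+1}-z_i)-\eta_nf(z_n,\theta),
\]
with real coefficients $a_{n,i},\eta_n$ independent of $\theta$.
Define $E_n$ by
\begin{equation}\label{eq:Egen}
E_0=0,\qquad E_{n+1}=E_n+\sum_{i<n}a_{n,i}(E_{i+1}-E_i)-\eta_n(I+HE_n),
\end{equation}
and define $r_n$ from $E_n$ as in \eqref{eq:E}.
Then the conclusion of Theorem~\ref{thm:main} holds.
\end{proposition}

\section{The bound on two examples}\label{sec:examples}

Both examples have $c=0$ and $z_0=0$, hence $r_N=0$.
Both satisfy the rank and spectral hypotheses of \citet{ramzi2023}.

\paragraph{Equality for a convergent solver}
Take $\Kin=\Kout=I_2$, $B=\operatorname{diag}(\frac12,\frac32)$, $U=-(1,1)^\top$, $\eta=1$ and $\omega=(3,1)^\top$.
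Then $z_1(\theta)=(\theta,\theta)^\top$ and $z_2(\theta)=(\frac32\theta,\frac12\theta)^\top$.
Training with $N=1$ gives $\theta^{\star,1}=2$ and loss $1$.
Since $z_2(2)=\omega$, we have $D(1,1)=-1$.
The vector inside the norm in \eqref{eq:main} is $(-1,1)^\top$, so the bound is attained.

\paragraph{A solver with singular $E_N$}
In dimension one, take $\Kin=\Kout=B=U=\omega=1$ and $\eta=2$.
Then $E_n=(-1)^n-1$ and $z_n(\theta)=E_n\theta$.
For even $N$ we have $E_N=0$, so an argument through $E_N^{-1}$ does not apply, however large $N$ is.
Theorem~\ref{thm:main} gives $D(N,\Delta N)\ge-\frac12$.
Every $\theta$ solves \eqref{eq:P}, and $\topt=-\frac12$ gives $D(N,1)=-\frac12$.
The condition on $E_N$ is thus unnecessary in the theorem, but cannot be dropped from Corollary~\ref{cor:over}.

\section{Conclusion}

The I2O bound follows from two facts: training projects the residual, and the solver moves it only along $\range(\Kout\Kin^\top)$.
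Neither requires a formula for the trained parameters.
As in the original theorem, the conclusion concerns the training loss at exact minimizers of \eqref{eq:P}.
The average-case estimate and the results on implicit differentiation in \citet{ramzi2023} are separate statements, which we neither use nor reprove.

\appendix

\section{Proof of the main result}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $C=\Kout\Kin^\top$, $P=\Proj(C)$, $Q=\Proj(CE_NU)$ and $v=\Kout r_N-\omega$.

\emph{Iterates.}
With $s_n=Bz_n+U\theta+c$, the update reads $z_{n+1}=z_n-\eta\Kin^\top s_n$, so $s_{n+1}=(I-\eta H)s_n$.
Summing the updates gives
\begin{equation}\label{eq:iter}
z_n(\theta)=z_0+\Kin^\top E_n(Bz_0+U\theta+c).
\end{equation}

\emph{Training.}
By \eqref{eq:iter}, the residual $\Kout z_N(\theta)-\omega=v+CE_NU\theta$ runs over $v+\range(Q)$ as $\theta$ varies.
The unique shortest vector of this affine space is $(I-Q)v$.
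Hence minimizers exist, and each has residual $e=(I-Q)v$.
Since $\range(Q)\subseteq\range(P)$, we get $Pe=(P-Q)v$.

\emph{Inference.}
By \eqref{eq:iter}, the residual $e'=\Kout z_{N+\Delta N}(\topt)-\omega$ differs from $e$ by a vector of $\range(C)$, so $(I-P)e'=(I-P)e$.
By Pythagoras' theorem,
\[
2D(N,\Delta N)=\|e'\|_2^2-\|e\|_2^2=\|Pe'\|_2^2-\|Pe\|_2^2\ \ge\ -\|(P-Q)v\|_2^2.\qedhere
\]
\end{proof}

The last line also gives $D(N,\Delta N)$ exactly: it exceeds the bound by $\frac12\|Pe'\|_2^2$.

\section{Extended related works}\label{app:related}

\paragraph{The original proof}
Inequality \eqref{eq:main}, formula \eqref{eq:iter} and the overparametrization corollary are due to \citet{ramzi2023}.
Their Appendix~A also contains the least-squares step and the orthogonal splitting along $\range(C)$.
Our change is to apply that splitting directly to the two residuals, knowing only that $e'-e\in\range(C)$.
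This removes three stages of their argument:
\begin{enumerate}
\item the notion of a time-invertible linear procedure, with the lemma that deduces invertibility of $E_N$ for large $N$ from convergence of the solver;
\item the formula for $U\topt$ in terms of $E_N^{-1}$, the pseudo-inverse $C^\dagger$ and an undetermined vector of $\ker C$;
\item the substitution of that formula into the loss through the matrix $E_{N+\Delta N}E_N^{-1}$, and the simplification of the result at $\Delta N=0$.
\end{enumerate}
The derivation of \eqref{eq:iter} is shorter as well.
They prove by induction that $z_n-z_0=\Kin^\top y_n$, cancel $\Kin^\top$ using the rank hypothesis, and solve an inhomogeneous recursion for $y_n$ using $H^{-1}$.
The recursion for $s_n$ is homogeneous and needs none of these steps.

\paragraph{Iteration counts in implicit models}
\citet{vicol2022} study which solutions bilevel algorithms select on quadratic problems, and their Lemma~C.1 unrolls gradient descent in closed form.
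\citet{brauer2022} compare the estimators obtainable by unrolling and by exact bilevel optimization in a model where both can be computed explicitly.
\citet{anil2022} and \citet{liu2026} describe benefits of further iterations, for harder test instances and for expressive power respectively.
These works address different questions from \eqref{eq:main}, and our proof uses none of their results.

\section{Gradient-based methods}\label{app:momentum}

\begin{proof}[Proof of Proposition~\ref{prop:momentum}]
Let $s_0=Bz_0+U\theta+c$.
Formula \eqref{eq:iter}, that is $z_n=z_0+\Kin^\top E_ns_0$, holds for $n=0$.
Suppose that it holds up to index $n$.
Then
\[
f(z_n,\theta)=\Kin^\top(I+HE_n)s_0
\quad\text{and}\quad
z_{i+1}-z_i=\Kin^\top(E_{i+1}-E_i)s_0\quad(i<n).
\]
Inserting these into the update and using \eqref{eq:Egen} gives \eqref{eq:iter} at index $n+1$.
The training and inference steps of Appendix~\ref{app:proof} use the solver only through \eqref{eq:iter}, so they apply unchanged.
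\end{proof}

\end{document}
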